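# The Price of Averaging: Exact Gap Exponents for Restless Bandits in a Latent Markovian Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MARBLE model, a hidden Markov chain switches the dynamics of all arms of a restless bandit, and Q-learning with Whittle indices (QWI) targets the indices of the averaged arm. We ask how good the resulting policy is in the switching system with $N$ arms. For weak environments, we prove that its loss is exponentially small, even against a controller that knows the entire latent path. For environments of any strength whose regimes share an equilibrium and a relative value function, we determine three exact exponents. The gap to Whittle's bound is $N^{-\kappa/2+o(1)}$ for the averaged index policy, $N^{-\max(1,\kappa)/2+o(1)}$ for the best causal policy, and $N^{-(1+\kappa)/2+o(1)}$ for the best clairvoyant policy. Here $\kappa$ is the Kesten exponent of a random matrix product. In a five-state example, changing only the switching probability produces every polynomial exponent, the rate $1/\log N$, and a constant gap, while the averaged model stays the same.

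## I. Introduction

Restless bandits model the allocation of a limited budget among many evolving arms. Whittle's index policy [2] is the standard heuristic, and its behavior for many arms is well studied when the dynamics are fixed. Weber and Weiss [3] proved asymptotic optimality under a global attractor condition. Gast, Gaujal and Yan [4] showed that the gap to Whittle's bound is exponentially small at a nonsingular uniform attractor, and can be of order $N^{-1/2}$ at a singular one. Other policies need no attractor condition [5], [7]. Hong et al. [6] obtained exponential rates under local stability, and an $\Omega(N^{-1/2})$ lower bound for a class of locally unstable instances.

Less is known when a common environment modulates the arms. Brown and Zhang [9] constructed asymptotically optimal fluid policies for observed signals. The closest work is that of Duran and Verloop [8], who proved asymptotic optimality of an averaged Whittle policy in continuous time, in a limit where the environment changes fast. Amiri et al. [1] introduced MARBLE and Markov-averaged indexability (MAI), and studied the convergence of synchronous QWI to the averaged indices. Optimality there refers to the averaged single-arm problem.

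The simulator in [1] depends on the latent chain only through its stationary law. It therefore omits both how the chain switches and the fact that all arms switch together. We ask what this omission costs at a fixed switching speed.

Theorem 1 extends the exponential rate of [4] to all sufficiently weak environments, without the fast switching of [8]. Theorem 2, our main result, gives matching upper and lower exponents for three levels of information. Theorem 3 shows that the averaged policy can converge at any polynomial exponent, converge logarithmically, or fail, although every regime and every mixture of regimes satisfies the hypotheses of the exponential theorem in [4].

The mechanism is known in uncontrolled systems. Random linear recursions have power tails [10], described by moment Lyapunov exponents [11]. Random forcing around a common equilibrium causes intermittent bursts [12], [13], and switching can destabilize stable systems with a stable average [14]. Our contribution is to determine the cost of these bursts under index, causal and clairvoyant control.

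## II. Preliminaries

### A. MARBLE with many arms

There are $N$ identical arms with states $\{1,\dots,d\}$, and exactly $\alpha N\in\mathbb N$ of them are active at each step. The latent chain $E_k$ has finitely many values, called regimes, and transition matrix $H$. Given $E_k=e$, the arms earn $r_e(s,a)$ and move independently according to $p_e(\cdot\mid s,a)$.

**Assumption 1.** All entries of $H$ and of the $p_e$ are positive, and $E_0$ has the stationary law $\mu$.

Let $X_k$ and $Y_k$ be the empirical state and state–action distributions, viewed as row vectors. Write $|\cdot|$ for the $\ell_1$ norm and $yp_e=\sum_{s,a}y(s,a)p_e(\cdot\mid s,a)$. Then
$$X_{k+1}=Y_kp_{E_k}+\xi_{k+1}.$$

A policy is *blind* if it uses only arm states, *causal* if it may also use $E_0,\dots,E_k$ at time $k$, and *clairvoyant* if it may use the whole latent path. A MARBLE controller lies between the first two classes.

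Let $\mathcal G_k$ be generated by the whole latent path and all states and actions up to time $k$. For every policy, conditionally on $\mathcal G_k$,
$$\mathbb E\xi_{k+1}=0,\qquad \mathbb E|\xi_{k+1}|^2\le d/N,\qquad \Pr(|\xi_{k+1}|>\sigma)\le 2d\,e^{-2N\sigma^2/d^2}.\tag{1}$$
We call a probability *negligible* if it is smaller than every power of $1/N$. Positive constants $c,C$ do not depend on $N$.

The criterion is the long-run reward per arm,
$$J_N(\pi)=\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\langle Y_k,r_{E_k}\rangle .$$

### B. The averaged Whittle policy

The averaged arm has $\bar r=\sum_e\mu(e)r_e$ and $\bar p=\sum_e\mu(e)p_e$. Its index policy $\bar\pi$ activates arms in decreasing order of their averaged indices. Let $y^W(x)$ be the state–action distribution that it selects at $x$. The maps $\phi_e(x)=y^W(x)p_e$ and $\bar\phi(x)=y^W(x)\bar p$ are Lipschitz.

**Assumption 2 (nonsingular MAI).** The averaged arm is indexable for the long-run criterion, with indices $\bar\lambda(1)>\dots>\bar\lambda(d)$. The map $\bar\phi$ has a fixed point $x^*$ such that, for some state $z$,
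$$\sum_{s<z}x_s^*<\alpha<\sum_{s\le z}x^*_s .$$
At subsidy $\bar\lambda(z)$, both actions are optimal only in state $z$.

Put $y^*=y^W(x^*)$. The value of Whittle's relaxation for the averaged arm is $g^*=\langle y^*,\bar r\rangle$, and we write $G_N(\pi)=g^*-J_N(\pi)$. A map is *attracting* if its iterates converge to $x^*$ uniformly on the simplex.

Only the ranking of states enters $\bar\pi$. Our results thus apply to the discounted indices of [1] whenever they give the same ranking. In Section V they do so for every discount factor.

## III. Concordant Regimes and Lagrangian Decomposition

### A. Linearization

Let $O=\{(s,0):s<z\}\cup\{(s,1):s>z\}$ be the pairs that $y^*$ does not use. Put
$$\ell_k=Y_k(O),\qquad \delta_k=X_k-x^*.$$
There is $\rho>0$ such that, under $\bar\pi$, $|\delta_k|\le\rho$ implies $\ell_k=0$. Define
$$K_e(s,\cdot)=\begin{cases}p_e(\cdot\mid s,1),&s\le z,\\ p_e(\cdot\mid s,0)+p_e(\cdot\mid z,1)-p_e(\cdot\mid z,0),&s>z.\end{cases}$$
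These matrices act on the space $\mathbb R^d_0$ of zero-sum row vectors. Operator norms $\|\cdot\|$ and spectral radii refer to this space.

Move the mass that $Y_k$ puts on $O$ to the opposite actions, and restore the budget at $z$, allowing negative entries. This changes $Y_k$ by at most $4\ell_k$ in norm. Hence, for every policy,
$$Y_kp_{E_k}=\phi_{E_k}(x^*)+\delta_kK_{E_k}+\eta_k,\qquad \eta_k\in\mathbb R^d_0,\quad|\eta_k|\le4\ell_k.\tag{2}$$

If $\phi_e$ is attracting, orbits that start close enough to $x^*$ stay within distance $\rho$ and evolve linearly. So $K_e$ has spectral radius below one. The same holds for $\bar\phi$ and its matrix $\bar K$.

### B. A pathwise Lagrangian identity

For $h\in\mathbb R^d$ let
$$Q_e^h(s,a)=r_e(s,a)+\lambda_e(h)(1-a)+\sum_{s'}p_e(s'\mid s,a)h(s'),$$
where $\lambda_e(h)$ is chosen so that $Q_e^h(z,0)=Q_e^h(z,1)$. Put
$$(T_eh)(s)=Q^h_e(s,\mathbf 1\{s\le z\}),\qquad \Delta_e^h(s,a)=(T_eh)(s)-Q_e^h(s,a).$$
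The map $T_e$ is affine with linear part $h\mapsto K_eh$, and $\Delta^h_e$ vanishes outside $O$.

Let $\bar h$ be the relative value function of the averaged arm at subsidy $\bar\lambda(z)$. By Assumption 2, the averaged versions of these objects satisfy $\bar T\bar h=\bar h+\text{const}$ and $\bar\Delta^{\bar h}>0$ on $O$.

Fix a latent path and a horizon $n$. Set $h_n=\bar h$ and $h_k=T_{E_k}h_{k+1}$. Telescoping gives, for every policy and conditionally on the path,
$$\sum_{k<n}\mathbb E\langle Y_k,r_{E_k}\rangle=X_0h_0-(1-\alpha)\sum_{k<n}\lambda_{E_k}(h_{k+1})-\mathbb EX_n\bar h-\sum_{k<n}\mathbb E\langle Y_k,\Delta_{E_k}^{h_{k+1}}\rangle.\tag{3}$$

### C. Concordance and the exponent $\kappa$

**Definition.** The regimes are *concordant* if, for every $e$, we have $\phi_e(x^*)=x^*$, $T_e\bar h=\bar h+\text{const}$, and $\Delta_e^{\bar h}>0$ on $O$.

In words, Whittle's relaxation has the same optimal occupation measure and relative value function in every regime. This is the case most favorable to averaging.

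For example, suppose that the latent state sets the probability $\theta_e\in(0,1]$ that a user is online, so that $r_e=\theta_er$ and $p_e=(1-\theta_e)I+\theta_ep$. Then $\phi_e-\mathrm{id}$, $T_e-\mathrm{id}$ and $\Delta_e$ are proportional to $\theta_e$, so Assumption 2 implies concordance.

Under concordance, (2) becomes
$$\delta_{k+1}=\delta_kK_{E_k}+\eta_k+\xi_{k+1}.\tag{4}$$
Identity (3) also holds for the constant trajectory $y^*$. Subtracting the two identities shows that, uniformly over all policies,
$$G_N(\pi)\asymp\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\ell_k.\tag{5}$$

Let $\Pi_{j,k}=K_{E_j}\cdots K_{E_{k-1}}$. For $q>0$, the sequence
$$m_n(q)=\max_e\mathbb E\big[\|\Pi_{1,n+1}\|^q\mid E_0=e\big]$$
is submultiplicative. Define
$$\Lambda(q)=\lim_{n\to\infty}\tfrac1n\log m_n(q),\qquad \kappa=\sup\{q>0:\Lambda(q)<0\},\qquad \sup\emptyset=0.$$

Every word of $n$ regimes has probability at least $(\min H)^n$. Hence $\Lambda$ is either identically $-\infty$, or finite and convex. By Jensen's inequality, $\Lambda(q)/q$ is nondecreasing. When $\Lambda$ is finite, positivity of $H$ gives
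$$\mathbb E\big[\|\Pi_{j,k}\|^q\mid E_0,\dots,E_{j-1}\big]=e^{(k-j)\Lambda(q)+o(n)}\quad\text{uniformly in } j\le k\le n.\tag{6}$$

## IV. Algorithm and Main Results

### A. Weak environments

The first result does not require concordance.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\bar\phi$ be attracting. There are $\varepsilon_0,c,C>0$, depending only on the averaged arm and $\alpha$, with the following property. Suppose that every $(r_e,p_e)$ is entrywise within $\varepsilon_0$ of $(\bar r,\bar p)$. Then, for every latent path, initial state and horizon $n$, no clairvoyant policy exceeds the expected total reward per arm of $\bar\pi$ by more than $C(1+ne^{-cN})$.

*Proof.* Choose $L$ with $|\bar\phi^L(x)-x^*|\le\rho/2$ for all $x$. For small $\varepsilon_0$, Lipschitz continuity and (1) give $\Pr(|\delta_k|>\rho)\le Ce^{-cN}$ under $\bar\pi$, for every path and every $k\ge L$. Thus $\mathbb E\ell_k\le Ce^{-cN}$ for $k\ge L$.

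On $\mathbb R^d$ modulo constants, the linear part of $\bar T$ is the adjoint of $\bar K$ on $\mathbb R^d_0$. So $\bar T$ is a contraction in a suitable norm, with fixed point $\bar h$. All the $T_e$ therefore preserve a common ball of radius $O(\varepsilon_0)$ around $\bar h$.

For small $\varepsilon_0$, it follows that every $\Delta_{E_k}^{h_{k+1}}$ in (3) is nonnegative and bounded. The first two terms on the right of (3) do not depend on the policy, and the third is bounded. The last sum is nonnegative for every policy, and is at most $C(1+ne^{-cN})$ for $\bar\pi$. ∎

### B. Environments of arbitrary strength

Besides $\bar\pi$, we use Yan's align-and-steer policy [7]. It is blind and is computed from the averaged arm.

**Algorithm 1 (aligning policy).** At population state $x$:

1. Compute $\nu(x)=1-\min_sx_s/x_s^*$.
2. Set $y(s,1)=(1-\nu)y^*(s,1)+\alpha\big(x_s-(1-\nu)x_s^*\big)$.
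3. Round each $Ny(s,1)$ up or down, preserving the sum $\alpha N$, and activate that many arms in state $s$.

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that the regimes are concordant and that $\phi_{e_0}$ is attracting for at least one regime $e_0$. Then
$$G_N(\bar\pi)=N^{-\kappa/2+o(1)},$$
$$\inf_{\pi\text{ causal}}G_N(\pi)=N^{-\max(1,\kappa)/2+o(1)},$$
$$\inf_{\pi\text{ clairvoyant}}G_N(\pi)=N^{-(1+\kappa)/2+o(1)}.$$
The causal exponent is attained by $\bar\pi$ if $\kappa\ge1$, and by Algorithm 1 if $\kappa\le1$. For $\kappa=\infty$, the formulas mean decay faster than every power of $N$.

Thus observing the latent state does not improve the optimal exponent, whereas foreseeing it does whenever $0<\kappa<\infty$. For $\kappa<1$, the gap between $\bar\pi$ and the optimal MARBLE controller is itself $N^{-\kappa/2+o(1)}$.

*Proof sketch.* Sampling noise has size $N^{-1/2}$. The latent chain amplifies it to order one with frequency about $N^{-\kappa/2}$, and $\bar\pi$ then pays an amount of order one. A clairvoyant policy pays about $N^{-1/2}$ to suppress each such burst. A causal policy must either suppress fluctuations all the time or pay for the bursts.

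We first prove three lemmas, under the hypotheses of Theorem 2.

**Lemma 1.** Algorithm 1 has $G_N=O(N^{-1/2})$. If it is used from time $k$, and the subsequent noise terms have norm at most $\sigma$, where $\sigma\ge1/N$, then
$$|\delta_{k+j}|+\ell_{k+j}\le C_1\big((1-p_{\min})^j|\delta_k|+\sigma\big).$$
Here $p_{\min}$ is the smallest transition probability of an arm.

*Proof.* Let $\nu_k=\nu(X_k)$. The function $\nu$ is Lipschitz, and
$$|\delta_k|/2\le\nu_k\le C|\delta_k|,\qquad \ell_k\le\nu_k+2d/N.$$
Before rounding, the chosen distribution is $(1-\nu_k)y^*$ plus a nonnegative vector of mass $\nu_k$. Its image under any $p_e$ dominates $(1-\nu_k+p_{\min}\nu_k)x^*$. Therefore
$$\nu_{k+1}\le(1-p_{\min})\nu_k+C(|\xi_{k+1}|+1/N).$$
Iterate, and use (1) and (5). ∎

**Lemma 2.** $\Lambda(q)>0$ for every $q>\kappa$.

*Proof.* For $\kappa>0$ this follows from convexity. For $\kappa=0$, it suffices to show that $\Lambda(q)\le0$ with $q\le1$ implies $\Lambda(q/2)<0$. We prove this by induction on the dimension, for any matrix family in which $K_{e_0}$ has spectral radius below one.

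If there is a nontrivial proper common invariant subspace, the products are block triangular. By induction, the $q/2$-moments of both diagonal blocks decay exponentially. The off-diagonal block is a sum of $n$ terms. Each is bounded by a constant times the norm of an initial product of one diagonal block and that of a final product of the other. Subadditivity of $x^{q/2}$ and the Markov property give exponential decay for this block too.

Otherwise we use a construction in the spirit of Barabanov's extremal norms [15]. For $0<\theta<1$ put
$$\Psi_\theta(v,e)=\sum_{n\ge0}\theta^n\,\mathbb E\big[|v\Pi_{1,n+1}|^q\mid E_0=e\big]<\infty.$$
This function is even, $q$-homogeneous and subadditive in $v$. It also satisfies $\Psi_\theta(v,e)\ge(\min H)\Psi_\theta(v,e')$.

Normalize it to have maximum one over unit vectors and regimes. The normalized functions are uniformly $q$-Hölder, so a subsequence converges locally uniformly as $\theta\uparrow1$. The limit $\Psi$ is nonzero and satisfies
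$$\Psi(v,e)\ge\sum_{e'}H(e'\mid e)\Psi(vK_{e'},e').$$
Its zero set is a proper invariant subspace that does not depend on $e$, so it is $\{0\}$. Hence $\Psi(v,e)\asymp|v|^q$.

The nonnegative supermartingale $\Psi(v\Pi_{1,n+1},E_n)$ converges almost surely. Arbitrarily long runs of $e_0$ occur, so its limit is zero. Since $|v\Pi_{1,n+1}|$ has bounded $q$-th moments, its $q/2$-moments tend to zero. Applying this to a basis gives $m_n(q/2)\to0$, and submultiplicativity gives $\Lambda(q/2)<0$. ∎

**Lemma 3 (bursts).** Let $\Lambda$ be differentiable at $q>\kappa$, and let $\varepsilon>0$. Put $n=\lceil(\frac12+2\varepsilon)\log N/\Lambda'(q)\rceil$ and
$$B=\big\{\|\Pi_{1,n}\|\ge N^{1/2+\varepsilon},\ \ \|\Pi_{j,k}\|\le N^{1/2+3\varepsilon}\text{ for all }1\le j\le k\le n\big\}.$$
Given any value of $E_0$, for large $N$,
$$\mathbb E\big[\|\Pi_{1,n}\|^q\mathbf 1_B\big]=e^{n\Lambda(q)+o(n)},\qquad \Pr(B)\ge N^{-q(1/2+3\varepsilon)}.$$

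*Proof.* By Lemma 2, $\Lambda'(q)\ge\Lambda(q)/q>0$. Let $\mathbb Q$ be the probability measure with density proportional to $\|\Pi_{1,n}\|^q$. For $0<\theta<q$, Markov's inequality, submultiplicativity and (6) give
$$\mathbb Q\big(\|\Pi_{1,n}\|<N^{1/2+\varepsilon}\big)\le N^{\theta(1/2+\varepsilon)}e^{n(\Lambda(q-\theta)-\Lambda(q))+o(n)},$$
$$\mathbb Q\big(\|\Pi_{j,k}\|>N^{1/2+3\varepsilon}\big)\le N^{-\theta(1/2+3\varepsilon)}e^{n(\Lambda(q+\theta)-\Lambda(q))+o(n)}.$$
For small fixed $\theta$, both bounds are at most $N^{-\theta\varepsilon/2}$. There are only $O(\log^2N)$ pairs $(j,k)$, so $\mathbb Q(B)\to1$. This gives the first claim. The second follows from $\Lambda(q)>0$ and the upper bound on $\|\Pi_{1,n}\|$ in $B$. ∎

*Proof of Theorem 2.* By (5), it suffices to estimate the time average of $\mathbb E\ell_k$. For $\kappa=0$, the upper bounds follow from boundedness and Lemma 1, so steps (a) and (b) assume $\kappa>0$.

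**a) Upper bound for $\bar\pi$.** Fix $0<q<\kappa$ and a small $\varepsilon>0$, and let $\sigma=N^{-1/2+\varepsilon}$. Call the noise *small* in a time window if all its terms have norm at most $\sigma$. In a window of polynomial length, this fails with negligible probability.

Choose $L$ with $2^qm_L(q)\le1/2$, and divide time into blocks of length $L$. The variables $A_i=2\|\Pi_{iL,(i+1)L}\|$ are bounded and satisfy
$$\mathbb E[A_i^q\mid\text{past}]\le1/2.$$

By (4), there are constants $\rho'>0$ and $C_2\ge2C_1$ with the following property. If $|\delta_{iL}|\le\rho'$, and block $i$ uses $\bar\pi$ and has small noise, then $\ell_k=0$ throughout the block and
$$|\delta_{(i+1)L}|\le\tfrac12A_i|\delta_{iL}|+\tfrac12b\le\max(A_i|\delta_{iL}|,b),\qquad b=C_2\sigma.\tag{7}$$

Let $D_i=\min(|\delta_{iL}|,\rho')$. The conditional expectation of $D_{i+1}^q$ is at most $D_i^q/2+2b^q$ when $D_i<\rho'$. It is at most $D_i^q$ when $D_i=\rho'$.

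Since $\phi_{e_0}$ is attracting, a fixed number $m$ of blocks in regime $e_0$, with small noise, brings any state within $\rho'/2$ of $x^*$. This event has conditional probability bounded below. In both cases we therefore obtain, for a constant $\theta<1$,
$$\mathbb E[D^q_{i+m}\mid\text{past}]\le\theta D_i^q+2mb^q.$$
Hence $\limsup_i\Pr(D_i=\rho')\le C\sigma^q$, and $G_N(\bar\pi)\le C\sigma^q$. Let $\varepsilon\downarrow0$ and then $q\uparrow\kappa$. Together with Lemma 1, this also proves the causal upper bound.

**b) Clairvoyant upper bound.** Work in epochs. Each consists of $\lceil\log^2N\rceil$ steps of Algorithm 1, followed by $\lceil N^{q+1}\rceil$ blocks. Number the blocks of an epoch from zero, and set
$$U_0=1,\qquad U_{i+1}=\max(A_iU_i,1).$$
The indices with $U_i=1$ cut the blocks into excursions. Call an excursion *high* if $U_i>\rho'/b$ somewhere in it. Use Algorithm 1 on high excursions and $\bar\pi$ on the others, truncating at the end of the epoch. This schedule depends only on the latent path.

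Suppose that the noise is small throughout the epoch. We claim that every excursion begins with $|\delta|\le b$. Lemma 1 gives this for the first, and the induction step has two cases.

- In an excursion that is not high, (7) gives $|\delta_{iL}|\le bU_i\le\rho'$. So $\ell_k=0$ throughout, and the excursion ends with $|\delta|\le b$.
- A high excursion lasts at least $c\log N$ blocks, because the $A_i$ are bounded. By Lemma 1, it has $\ell_k\le C\sigma$ throughout and ends with $|\delta|\le b$.

Condition on an excursion starting at a given block. A product of $j$ consecutive $A_i$ has $q$-th moment at most $2^{-j}$. So the excursion is longer than $j$ blocks with probability at most $2^{-j}$, and it is high with probability at most $(b/\rho')^q$. Its expected contribution to $\sum_k\ell_k$ is at most
$$C\sigma\sum_{j\ge0}\min\{2^{-j},(b/\rho')^q\}\le C\sigma^{1+q}\log N.$$
The initial steps of each epoch, and the epochs with large noise, contribute less to the time average. Thus $G_N\le C\sigma^{1+q}\log N$, as required.

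**c) A pathwise lower bound.** From now on $\kappa<\infty$. Take $q,n,B$ as in Lemma 3, with $\varepsilon<1/16$. Points of differentiability are dense, since $\Lambda$ is convex. The estimates below hold in every time window, and we shift its origin to zero. By (4),
$$\delta_n=Z+\sum_{k<n}\eta_k\Pi_{k+1,n},\qquad Z=\delta_0\Pi_{0,n}+\sum_{j=1}^n\xi_j\Pi_{j,n}.$$
We claim that
$$\mathbb E\big[|Z|\mid\mathcal G_0\big]\ge\max\big\{|\delta_0\Pi_{0,n}|,\ cN^{-1/2}\|\Pi_{1,n}\|\big\}.\tag{8}$$

Write $A=\Pi_{1,n}$ and condition on $\mathcal G_0$. Jensen's inequality gives
$$\mathbb E|Z|\ge\mathbb E|\delta_0\Pi_{0,n}+\xi_1A|\ge|\delta_0\Pi_{0,n}|.$$
The triangle inequality then gives $\mathbb E|Z|\ge\frac12\mathbb E|\xi_1A|$.

The norm $\|A\|$ is half the largest $\ell_1$ distance between two rows of $A$. So, for some $f\in\{\pm1\}^d$, the vector $Af$ has oscillation $2\|A\|$. Now $\xi_1Af$ is an average of $N$ independent centered variables, each bounded by $2\|A\|$ and with variance at least $2p_{\min}\|A\|^2$. Comparing its second and fourth moments gives $\mathbb E|\xi_1Af|\ge cN^{-1/2}\|A\|$. This proves (8).

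Let $\hat\ell_k$ be the conditional expectation of $\ell_k$ given the latent path. We have $|\delta_n|\le2$, whereas the right side of (8) is at least $cN^\varepsilon$ on $B$. Hence every policy satisfies
$$\sum_{k<n}\hat\ell_k\|\Pi_{k+1,n}\|\ge cN^{-1/2}\|\Pi_{1,n}\|\qquad\text{on }B.\tag{9}$$

**d) Clairvoyant and causal lower bounds.** On $B$ we have $\|\Pi_{k+1,n}\|\le N^{2\varepsilon}\|\Pi_{1,n}\|$. By (9) and Lemma 3,
$$\sum_{k<n}\mathbb E\ell_k\ge cN^{-1/2-2\varepsilon}N^{-q(1/2+3\varepsilon)}.$$
Since $n=O(\log N)$, letting $\varepsilon\downarrow0$ and $q\downarrow\kappa$ proves the clairvoyant bound.

For a causal policy, take $q>\max(1,\kappa)$. Multiply (9) by $\|\Pi_{1,n}\|^{q-1}\mathbf 1_B$. On the left, use the bound $\|\Pi_{1,n}\|\le N^{1/2+3\varepsilon}\|\Pi_{k+1,n}\|$, which holds on $B$. Taking expectations gives
$$N^{(q-1)(1/2+3\varepsilon)}\sum_{k<n}\mathbb E\big[\hat\ell_k\|\Pi_{k+1,n}\|^q\big]\ge cN^{-1/2}e^{n\Lambda(q)+o(n)}.$$
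By causality, $\hat\ell_k$ depends only on the regimes up to time $k$. By (6) and $\Lambda(q)>0$, each expectation on the left is at most $e^{n\Lambda(q)+o(n)}\mathbb E\ell_k$. Therefore
$$\sum_{k<n}\mathbb E\ell_k\ge N^{-q/2-3q\varepsilon-o(1)}.$$
Let $\varepsilon\downarrow0$ and $q\downarrow\max(1,\kappa)$.

**e) Lower bound for $\bar\pi$.** Constants multiplying $\varepsilon$ in this step do not depend on $\varepsilon$. For a word $\omega$ of regimes, let $K_\omega$ be the corresponding product. Define the common invariant subspace
$$V=\Big\{v\in\mathbb R^d_0:\ \limsup_{j\to\infty}\ \max_{\omega\text{ of length }j}|vK_\omega|^{1/j}\le1\Big\},$$
and let $|v|_V$ be the distance from $v$ to $V$.

Suppose that $v_{k+1}=v_kK_{e_k}+\xi_{k+1}$ for $k<j$, where $j\le n$. Projecting onto $V$ along a fixed complement and unrolling the recursion gives
$$|v_j|\le e^{o(n)}\Big(|v_0|+\max_{k\le j}|v_k|_V+\max_{1\le k\le j}|\xi_k|\Big).\tag{10}$$
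With $\xi=0$, this shows that $\sup_\omega|vK_\omega|_V=\infty$ for every $v\notin V$. By compactness of the unit sphere of $\mathbb R^d_0/V$, some word of uniformly bounded length at least doubles $|v|_V$.

First let the environment stay in $e_0$ for the $\lceil C\varepsilon\log N\rceil$ steps before time zero. The map $\phi_{e_0}$ is attracting, and $K_{e_0}$ has spectral radius below one. So noise terms of norm at most $N^{-1/4}$ leave $|\delta_0|\le N^{-2\varepsilon}$. This has probability at least $N^{-C\varepsilon}$, whatever the earlier state.

Next require $B$. On $B$, (1) and (8) give
$$\big(\mathbb E[|Z|^2\mid\mathcal G_0]\big)^{1/2}\le CnN^{2\varepsilon}\,\mathbb E[|Z|\mid\mathcal G_0].$$
The Paley–Zygmund inequality yields $\Pr(|Z|>2\mid\mathcal G_0)\ge N^{-5\varepsilon}$. So, with probability at least $N^{-q/2-C\varepsilon}$, we have all three of
$$|\delta_0|\le N^{-2\varepsilon},\qquad |Z|>2,\qquad \max_{1\le k\le n}|\xi_k|\le N^{-1/4}.$$

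On this event, some $k\le n$ has $|\delta_k|_V\ge N^{-2\varepsilon}$. Otherwise, induction using (10) would give $|\delta_k|\le\rho$ and $\eta_k=0$ for all $k\le n$. Then $Z=\delta_n$, which contradicts $|Z|>2$. Since $n=O(\log N)$, some deterministic $k\le n$ satisfies
$$\Pr\big(|\delta_k|_V\ge N^{-2\varepsilon}\big)\ge N^{-q/2-C\varepsilon}.$$

Given such a $\delta_k$, repeated doubling gives a word $\omega$ of length at most $C\varepsilon\log N$ with $|\delta_kK_\omega|\ge3$. The environment follows it with conditional probability at least $N^{-C\varepsilon}$. Conditionally on its doing so, taking expectations in (4) gives
$$3\le2+N^{C\varepsilon}\sum_j\mathbb E\ell_j,$$
where $j$ runs over the times covered by $\omega$.

Thus every window of a suitable length $O(\log N)$ has $\sum_j\mathbb E\ell_j\ge N^{-q/2-C\varepsilon}$. Let $\varepsilon\downarrow0$ and $q\downarrow\kappa$. ∎

## V. An Exactly Solvable Example

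Take states $s\in\{-2,\dots,2\}$, budget $\alpha=1/2$, and rewards $r(s,a)=as-\max(s,0)$. There are two regimes $e\in\{1,2\}$, and we write $\bar e=3-e$. The regime switches with probability $t\in(0,1)$ at each step. Hence $\mu$ is uniform, and the averaged arm does not depend on $t$.

Let $\psi(s,a)=-\operatorname{sgn}s$ for $s\ne0$, and $\psi(0,a)=2a-1$. The kernels are as follows.

| $50\,p_e(s'\mid s,a)$ | $s'=e$ | $s'=-e$ | each other $s'$ |
|---|---|---|---|
| $s\in\{e,-e\}$ | $1$ | $1$ | $16$ |
| $s\notin\{e,-e\}$ | $16+15\psi(s,a)$ | $16-15\psi(s,a)$ | $6$ |

**Theorem 3.** Every mixture $\theta_1p_1+\theta_2p_2$, including each regime, is indexable for every discount factor and for the long-run criterion. The index of state $s$ is always $s$, and the index policy of every mixture has the uniform distribution as a nonsingular uniform attractor. Nevertheless, with $t_c=\log_2(5/3)$,
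$$G_N(\bar\pi)=\begin{cases}N^{-\kappa/2+o(1)},&t<t_c,\ \text{ where }\kappa>0\text{ solves } t=\dfrac{(5/3)^\kappa-1}{2^\kappa-1},\\[2mm] \Theta(1/\log N),&t=t_c,\\ \Theta(1),&t>t_c.\end{cases}$$
Every $\kappa\in(0,\infty)$ occurs. For $t>2/3$, the same rates hold for the gap between $\bar\pi$ and the optimal MARBLE controller.

*Proof.* Write $[v]_b$ for $v$ clipped to $[-b,b]$.

**a) Indices.** Fix a mixture, a subsidy $\lambda$ and $\gamma\in(0,1]$, where $\gamma=1$ stands for the long-run criterion. For $s\ne0$, transitions do not depend on the action, so the action gap is $s-\lambda$.

Let $D_e$ be the difference between the optimal (relative) values at $e$ and $-e$, and put $\beta_e=0.6\gamma\theta_e$. The Bellman equation gives $D_e=-[\lambda]_e-\beta_{\bar e}D_{\bar e}$. The action gap at state $0$ is therefore
$$-\lambda+\beta_1D_1+\beta_2D_2=-\lambda-\frac{\beta_1(1-\beta_2)[\lambda]_1+\beta_2(1-\beta_1)[\lambda]_2}{1-\beta_1\beta_2}.$$
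This is strictly decreasing in $\lambda$ and vanishes at zero.

**b) Mean dynamics.** The uniform distribution is fixed by both $\phi_e$, with $z=0$ and $y^*(0,0)=y^*(0,1)=1/10$. The regimes are concordant, with $\bar h=0$ and subsidy zero.

The law of $|s|$ evolves independently of the actions and contracts by a factor $0.6$ in $\ell_1$. For the remaining coordinates $u_j=x_j-x_{-j}$, the map $\phi_e$ gives
$$u_e'=-0.6\,w_e(x),\qquad u'_{\bar e}=0,\qquad w_e(x)=u_{\bar e}+[u_1+u_2]_{x_0}.$$
Under a mixture, $|u_e'|\le0.6\,\theta_e(|u_e|+2|u_{\bar e}|)$. The matrix of this bound has spectral radius $0.3(1+\sqrt{1+12\theta_1\theta_2})\le0.9$. So every mixture is attracting.

Let $\zeta_k=1.2$ if $E_{k+1}\ne E_k$, and $\zeta_k=0.6$ otherwise. These variables are i.i.d. In the linearized dynamics, $w_{E_k}$ is multiplied by $-\zeta_k$ at each step. Hence $\|\Pi_{0,n}\|\asymp\zeta_0\cdots\zeta_{n-2}$, and
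$$\Lambda(q)=\log\big(0.6^q(1-t+2^qt)\big).$$
This has a positive root exactly when $t<t_c$. The stated formula for $t$ realizes any prescribed root, and $\kappa<1$ exactly when $t>2/3$. Theorem 2 gives the first case.

For the other cases, put $W_k=|w_{E_k}(X_k)|\le1$. Each $w_e$ is 2-Lipschitz, and $\phi_e(x)$ puts mass at least $0.12$ on state $0$. Therefore
$$\min(\zeta_kW_k,0.12)-2|\xi_{k+1}|\le W_{k+1}\le\zeta_kW_k+2|\xi_{k+1}|.\tag{11}$$

**c) Upper bound at $t_c$.** The event $\ell_{k+1}>0$ means that $|u_1+u_2|>x_0$ at time $k+1$. It requires $W_k>0.1$ or $|\xi_{k+1}|>0.06$.

The backward walk $S_j=\sum_{i=1}^j\log\zeta_{k-i}$ is centered and has bounded steps. Let $\tau$ be its exit time from $(-3,\frac18\log N)$, extending the i.i.d. sequence to negative times if needed. By optional stopping, it exits at the top with probability $O(1/\log N)$, and $\mathbb E\tau=O(\log^2N)$.

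Take $k\ge N^{1/16}$. Outside an event of probability $O(1/\log N)$, the walk exits at the bottom, $\tau\le N^{1/16}$, and the last $N^{1/16}$ noise terms have norm at most $N^{-1/4}$. Then (11) gives, for large $N$,
$$W_k\le e^{S_\tau}+2N^{-1/4}\sum_{j<\tau}e^{S_j}\le e^{-3}+2N^{-1/16}<0.1.$$
So $G_N(\bar\pi)=O(1/\log N)$.

**d) Lower bounds for $t\ge t_c$.** Let $m=2$ if $t=t_c$, and $m=1$ if $t>t_c$. For all $y\ge0$,
$$\mathbb E(y+\log\zeta)_+^m-y^m\ge c_0>0.$$
For $m=1$ this follows from $\mathbb E\log\zeta>0$. For $m=2$, the left side is nondecreasing in $y$ and positive at zero.

Set $R=4\sqrt d/c_0$. Let $F(v)=\log^m(\sqrt Nv/R)$ for $v\ge R/\sqrt N$, and $F(v)=0$ otherwise. This function is nondecreasing and $(\sqrt N/R)$-Lipschitz. By (1) and (11), the conditional drift of $F(W_k)$ is at least
$$\begin{cases}0,&W_k<R/\sqrt N,\\ c_0/2,&R/\sqrt N\le W_k<0.1,\\ -C(\log N)^{m-1},&W_k\ge0.1.\end{cases}$$

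Moreover, $\Pr(W_{k+1}\ge R/\sqrt N)\ge c$. If $W_k\ge0.1$, this follows from (11). Otherwise the clipping at time $k+1$ is inactive except with negligible probability. Given the history and the regimes, the unclipped $w_{E_{k+1}}(X_{k+1})$ is an average of $N$ independent bounded variables with variances bounded below. The Berry–Esseen theorem then gives the claim.

For fixed $N$, $F(W_k)$ is bounded, so its time-averaged drift tends to zero. Consequently,
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\Pr(W_k\ge0.1)\ge c(\log N)^{1-m}.$$

If $W_k\ge0.1$, the conditional mean of $\delta_{k+1}$ has $|u_{E_k}|\ge0.06$ and $u_{\bar E_k}=0$. A fixed number of consecutive switches makes its linear image exceed $3$ in norm. Since $|\delta|\le2$, taking expectations in (4) shows that $\sum_j\mathbb E\ell_j\ge c$ over those steps. These switches have probability bounded below, so (5) gives both lower bounds.

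Finally, Algorithm 1 is blind and has gap $O(N^{-1/2})$ for every $t$. For $t>2/3$ this is of smaller order than $G_N(\bar\pi)$, which proves the last assertion. ∎

## VI. Conclusion

Averaging a weak latent environment costs exponentially little. For concordant regimes of any strength, one of which is attracting, a single number $\kappa$ determines the gap exponents of the averaged index policy, the best causal policy and the best clairvoyant policy. This number depends on the switching matrix and cannot be read from the averaged simulator. Indexability and stability of every mixture of regimes do not even guarantee asymptotic optimality.

Our results concern identical arms, positive kernels and long-run reward. Strong environments without concordance, heterogeneous arms and the discounted performance gap remain open.
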